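# CONVERGENT METHODS FOR THE NONLINEAR COMPLEMENTARITY PROBLEM AND THEIR RATES

Claude

*Autonomous unpublished manuscript*

## Abstract

We treat complementarity problems whose nonlinear part depends on $\alpha$ variables and takes its values in a known $\kappa$-dimensional subspace. Under a degree condition weaker than the condition of KOJIMA (1974), we give a method whose whole sequence converges to a solution if the nonlinear part is locally Hölder continuous. If that part is of class $\mathcal C^s$, with $s$ rational and below a bound chosen in advance, the residual after $N$ evaluations is $O(N^{-s/\mu})$, where $\mu=\min\{\alpha,\kappa-1\}$; it decreases geometrically if $\mu=0$. Among convergent deterministic methods this exponent is best possible when $2\le\kappa\le\alpha$, and also when $2\le\alpha<\kappa$ and there are at least two linear variables. In the latter case a strictly better exponent is attained if only the nonlinear variables have to converge.

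## Introduction

Given a continuous map $f:R^\beta\to R^\beta$, the complementarity problem (CP) asks for a point $x$ with
$$x\ge0,\qquad f(x)\ge0,\qquad \langle x,f(x)\rangle=0 .$$
We write
$$f(x)=Ax+b+Cg(x_1,\dots,x_\alpha).$$
Here $A\in R^{\beta\times\beta}$, $b\in R^\beta$ and a matrix $C\in R^{\beta\times\kappa}$ of rank $\kappa$ are known, and $1\le\alpha,\kappa\le\beta$. The map $g:R^\alpha\to R^\kappa$ can only be evaluated. Every continuous $f$ has this form with $\alpha=\kappa=\beta$. The accuracy of $x\ge0$ is measured by the residual $r(x)=\|\min\{x,f(x)\}\|$.

KOJIMA (1974) combined the method of LEMKE (1965) with the subdivisions of EAVES and SAIGAL (1972). His main result, Theorems (9-3) and (11-2) of that paper, assumes a boundary condition derived from EAVES (1971). It says that his algorithm generates a bounded sequence whose cluster points solve the CP. It does not show that the sequence converges. The residual is estimated in terms of the current mesh, but the work needed to reach that mesh is not bounded.

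Later work on simplicial methods gave fast convergence near a regular solution (SAIGAL (1977)) and savings from linear or separable structure (KOJIMA (1978), TODD (1980)). Projection methods converge as a whole under assumptions of monotonicity type; see FACCHINEI and PANG (2003).

Without such assumptions, the known bounds concern a given domain and a prescribed accuracy $\varepsilon$. For Lipschitz self-maps of a $\beta$-cube, an $\varepsilon$-fixed point takes $\Theta(\varepsilon^{-(\beta-1)})$ evaluations (HIRSCH, PAPADIMITRIOU and VAVASIS (1989), CHEN and DENG (2008)). Randomization does not improve this order (CHEN and TENG (2007)). For Kuhn–Tucker points of an objective of class $\mathcal C^s$, $s>1$, on a $\beta$-cube, ZHOU, SUGIYAMA and SUZUKI (2026) obtained $\tilde O(\varepsilon^{-(\beta-1)/s})$ values of the objective. These bounds involve the full dimension, and they do not assert that the points found for different $\varepsilon$ converge.

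This paper obtains convergence and a rate together. Let $x(N)$ be the point proposed after $N$ evaluations of $g$, and let $k\ge1$ be an interpolation degree chosen in advance. Assume the degree condition (1-2), which is strictly weaker than KOJIMA's condition. Theorem (6-2) gives the following.

1. For every continuous $g$, the sequence $x(N)$ is bounded and its cluster points solve the CP.
2. If $g$ is locally Hölder continuous, the whole sequence converges in Version I of the method, and its first $\alpha$ components converge in Version II.
3. If $g\in\mathcal C^s$ with rational $s\le k+1$, then $r(x(N))=O(N^{-s/\mu})$. Here $\mu=\min\{\alpha,\kappa-1\}$ in Version I and $\mu=\alpha-1$ in Version II. For $\mu=0$ the decrease is geometric.

The method is given no region containing a solution, no value of $s$ and no Hölder constant. For locally Hölder $g$, a variant converges whenever the CP is solvable at all, with $\mu=\alpha$ (Theorem (7-1)).

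Theorem (9-1) gives lower bounds for deterministic methods, valid even under KOJIMA's condition. If $\min\{\alpha,\kappa\}\ge2$, no such method improves on $\mu=\min\{\alpha,\kappa\}-1$. If $2\le\alpha<\kappa$ and $\beta\ge\alpha+2$, no convergent one improves on $\mu=\alpha$. In that case convergence of the linear variables costs exactly one dimension. To our knowledge this separation, the dependence on $\kappa$, and convergence at the optimal exponent are new.

Several ingredients are borrowed. Bisection by the degree is classical (KEARFOTT (1979)) and underlies the fixed point bounds above. Higher order approximation on the cuts is used by ZHOU, SUGIYAMA and SUZUKI. The lexicographic perturbation is the usual device of pivoting methods, and keeping the first unrefuted hypothesis in a list is due to GOLD (1967). The lower bounds combine the hidden path of HIRSCH, PAPADIMITRIOU and VAVASIS with the adversary of LLEWELLYN, TOVEY and TRICK (1989). They are stated in the asymptotic form of TRAUB, WASILKOWSKI and WOŹNIAKOWSKI (1988).

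Chap. 1 collects the tools. Chap. 2 describes and analyses the method. Chap. 3 proves the lower bounds, and Chap. 4 discusses the scope of the results.

## Notations

$\|\cdot\|$ is the Euclidean norm, $E$ an identity matrix and $e$ a vector of ones. For $z\in R^\beta$ we put $z^+=\max\{z,0\}$, $z^-=z^+-z$ and $u(z)=(z_1^+,\dots,z_\alpha^+)$. The Brouwer degree is written $\deg(G,V,y)$. A minimum over the empty set is $+\infty$.

For $s>0$, let $p$ be the largest integer smaller than $s$. A map is of class $\mathcal C^s$ if it has continuous derivatives up to order $p$ and those of order $p$ are Hölder continuous with exponent $s-p$ on bounded sets. Thus $\mathcal C^1$ means locally Lipschitz. A map is *Dini–Lipschitz* if its modulus of continuity on each bounded set is $o(1/\log(1/t))$ as $t\to0$. Every map of class $\mathcal C^s$ is Dini–Lipschitz.

## Chap. 1. Mathematical background

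### §1. The degree condition

We use the normal map (EAVES (1971), ROBINSON (1992))
$$F(z)=f(z^+)-z^-=L(z)+Cg(u(z)),\qquad L(z)=Az^++b-z^- .$$
If $x$ solves the CP, then $x-f(x)$ is a zero of $F$. Since $\min\{z^+,z^-\}=0$, we also have
$$r(z^+)\le\|F(z)\|.$$

KOJIMA's hypothesis, numbered (5-1) in his paper, is the following.

(1-1) **Condition:** There are a vector $d>0$ and a compact set $B\subset R^\beta_+-\{0\}$ such that

(a) $B$ meets every unbounded closed connected subset of $R^\beta_+$ containing $0$;

(b) for each $\bar x\in B$, some $x\ge0$ satisfies $\langle x-\bar x,d\rangle<0$ and $\langle x-\bar x,f(\bar x)\rangle<0$.

Ours is of a kind familiar from existence theory.

(1-2) **Condition:** There is a bounded open set $U\subset R^\beta$ such that $F$ has no zero on $\partial U$ and $\deg(F,U,0)\ne0$.

(1-3) **Lemma:** Condition (1-1) implies Condition (1-2). The converse is false.

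Proof. Let $V$ be the component of $0$ in $R^\beta_+-B$. It is relatively open and path connected, and its relative boundary lies in $B$. It is bounded, for otherwise a path in $V$ from $0$ to a distant point, followed by an outward ray, would violate (a).

Choose $T,M>0$ with $0<f(x)+Td<Me$ on $\bar V$. Put $U=\{z:z^+\in V,\ z^-<Me\}$. Suppose that $z\in\bar U$ and $F(z)+td=0$ with $0\le t\le T$. Then $\bar x=z^+$ lies in $\bar V$, and $z^-=f(\bar x)+td<Me$. If $\bar x\in B$, the point $x$ of (b) gives
$$0\le\langle x,z^-\rangle=\langle x-\bar x,f(\bar x)+td\rangle<0 .$$
Hence $\bar x\in V$ and $z\in U$. For $t=T$ we have $z^->0$, so the only zero is $-f(0)-Td$. Near this point $F(z)+Td=z+f(0)+Td$. Homotopy invariance gives $\deg(F,U,0)=1$.

For the converse let $\beta=2$. Take $f=-e$ on the axes and $f(x)=x-2e$ near $2e$. A small ball about $2e$ satisfies (1-2). Given $d>0$, let $d_i$ be its smaller component. A set $B$ satisfying (a) contains a point $\bar x$ of the $i$-th axis. For $x\ge0$, the inequality $\langle x-\bar x,d\rangle<0$ implies $\langle x-\bar x,e\rangle<0$. So (b) fails. Q.E.D.

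### §2. Interpolation

Fix an integer $k\ge1$. Divide $R^\alpha_+$ into the standard closed cubes of side $2^{-n}$, called *$n$-cells*. The points of $R^\alpha_+$ whose coordinates are multiples of $2^{-n}/k$ are the *$n$-nodes*.

On each $n$-cell let $g_n$ be the polynomial, of degree at most $k$ in each variable, which agrees with $g$ at the nodes of the cell. Its restriction to a face depends only on the nodes in that face, so $g_n$ is continuous. Put
$$F_n(z)=L(z)+Cg_n(u(z)).$$

(2-1) **Lemma:** On each bounded set, $\sup\|F_n-F\|$ tends to $0$. It is $o(1/n)$ if $g$ is Dini–Lipschitz, and $O(2^{-ns})$ if $g\in\mathcal C^s$ with $s\le k+1$.

Proof. Interpolation on a cell is a linear operator whose norm $\Lambda$, for the supremum norm, depends only on $k$ and $\alpha$. It reproduces polynomials of degree at most $k$. The error is therefore at most $1+\Lambda$ times the distance of $g$ from any such polynomial. Use a constant for the first two assertions, and the Taylor polynomial of degree $p$ for the third. Q.E.D.

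### §3. The lexico index

On each closed orthant $O$ of $R^\beta$ we have $L(z)=M_Oz+b$ for a known matrix $M_O$. Call $O$ *regular* if $[M_O,C]$ has rank $\beta$. In that case
$$Z_O=\{z\in R^\beta:M_Oz+b\in CR^\kappa\}$$
is an affine subspace of dimension $\kappa$. Let $Z$ be the union of the sets $O\cap Z_O$ over all regular $O$. This closed set does not depend on $g$.

A map is *admissible* if it has the form $L+C\gamma$ with $\gamma$ continuous. Put $\pi(\varepsilon)=(\varepsilon,\varepsilon^2,\dots,\varepsilon^\beta)$.

(3-1) **Lemma:** Let $G^0,G^1$ be admissible on a compact set $X$, and let $G^t=(1-t)G^0+tG^1$ for $0\le t\le1$. Suppose that no $G^t$ has a zero in $X\cap Z$. Then, for all sufficiently small $\varepsilon>0$, no $G^t$ takes the value $\pi(\varepsilon)$ on $X$.

Proof. Otherwise $G^{t_i}(z^i)=\pi(\varepsilon_i)$ with $\varepsilon_i\downarrow0$. We may assume that $t_i\to t$, that $z^i\to z$, and that all $z^i$ lie in one orthant $O$.

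If $O$ is not regular, some $y\ne0$ is orthogonal to the columns of $[M_O,C]$. Then the nonconstant polynomial $\langle y,\pi(\varepsilon)-b\rangle$ vanishes at every $\varepsilon_i$, which is impossible. If $O$ is regular, then $G^t(z)=0$ gives $z\in O\cap Z_O$, contrary to the hypothesis. Q.E.D.

Let $V$ be bounded and open, and let $G$ be admissible on $\bar V$ with no zero in $Z\cap\partial V$. By the lemma, $\deg(G,V,\pi(\varepsilon))$ is defined and constant for small $\varepsilon>0$. We call this integer $\operatorname{ind}(G,V)$.

(3-2) **Lemma:**

(a) If $G$ has no zero on $\partial V$, then $\operatorname{ind}(G,V)=\deg(G,V,0)$.

(b) If $\operatorname{ind}(G,V)\ne0$, then $G$ has a zero in $Z\cap V$.

(c) The index is constant along a segment of admissible maps having no zero in $Z\cap\partial V$.

(d) Let $V',V''$ be disjoint open subsets of $V$. If $G$ has no zero in $Z\cap(\bar V-V'-V'')$, then $\operatorname{ind}(G,V)=\operatorname{ind}(G,V')+\operatorname{ind}(G,V'')$.

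Proof. (a) is the local constancy of the degree. For (b), (c) and (d), apply Lemma (3-1) with $X=\bar V$, $X=\partial V$ and $X=\bar V-V'-V''$, respectively. Then use the existence, homotopy and additivity properties of the degree. Q.E.D.

## Chap. 2. A method of bisection

The method works in stages, and stage $n$ bisects a box using the mesh $2^{-n}$. If a cut contains an almost exact solution, the search is confined to that cut from then on. Otherwise the index selects a half. The tolerance for "almost exact" decreases with the depth. It is loose enough for each fixed decision to settle as $n\to\infty$, and tight enough at large depths to give the rate.

### §4. The algorithm

We bisect in the coordinates $Pz$, where $P:R^\beta\to R^\sigma$ is chosen in one of two ways.

**Version I:** $\sigma=\beta$, and $P$ is a nonsingular matrix none of whose rows is constant, as a linear function, on any $Z_O$ with $O$ regular. Such a $P$ exists because the excluded rows form finitely many proper subspaces. Put $\mu=\min\{\alpha,\kappa-1\}$.

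**Version II:** $\sigma=\alpha$ and $Pz=(z_1,\dots,z_\alpha)$. Put $\mu=\alpha-1$.

Fix a list of all pairs $(U,q)$, where $q$ is a positive integer and $U\subset[-q,q]^\beta$ is a nonempty finite union of open boxes with rational vertices. Such a pair stands for the hypothesis

(4-1) $\quad\|F_l\|\ge1/q$ on $\partial U$ and $\deg(F_l,U,0)\ne0$, for all $l\ge q$.

Fix also a list $(s_i,M_i)$, $i=1,2,\dots$, of all pairs of a rational $s_i\in(0,k+1]$ and a positive integer $M_i$. For a given $U$, the $i$-th pair stands for the hypothesis

(4-2) $\quad\|F_l-F_{l'}\|\le M_i2^{-ls_i}$ on $\bar U$, whenever $1\le l<l'$.

Let $m=m(n)$ be the largest positive integer with $(km2^m+1)^\alpha\le n$, or $1$ if there is none. A hypothesis is *refuted at stage $n$* if it fails for indices $l,l'$ not exceeding $m$. A true hypothesis is never refuted. A false one is refuted at all large stages.

To *sample* a set $W\subset\bar U$ means to evaluate $g$ at the nodes of all $n$-cells in $[0,q]^\alpha$ that meet $u(W)$. Let $\tilde F$ be formed like $F_n$, except that $g_m$ replaces $g$ at the nodes not yet evaluated in the current stage. Then $\tilde F$ is known on $\bar U$, and it equals $F_n$ on every sampled set. For a box $Q\subset R^\sigma$ put
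$$V(Q)=\{z\in U:Pz\in\operatorname{int}Q\}.$$

(4-3) **Algorithm** (stage $n$):

(i) Evaluate $g$ at all $m$-nodes in $[0,m]^\alpha$. This determines $F_1,\dots,F_m$ on $[-m,m]^\beta$. Take the first unrefuted pair $(U,q)$. If $q>m$, abandon the stage.

(ii) For $j\ge1$, let $\tau_j$ be the least of $1/n$ and the numbers $M_i2^{-ns_i}$ for which $i\le j$ and (4-2) is unrefuted. Let $Q_1=[-R,R]^\sigma$, where $R$ is the least positive integer with $P\bar U\subset\operatorname{int}Q_1$. The set $K$ is as yet undefined.

(iii) For $j=1,\dots,\sigma n$, halve $Q_j$ in the coordinate congruent to $j$ modulo $\sigma$. Let $Q'$ and $Q''$ be the lower and upper closed halves.

*Case 1: $K$ is undefined.* Sample
$$W_j=\{z\in Z\cap\bar U:Pz\in Q'\cap Q''\}.$$
If $\min_{W_j}\|F_n\|\le\tau_j$, put $K=W_j$ and $Q_{j+1}=Q'$. Otherwise put $Q_{j+1}=Q'$ if $\operatorname{ind}(\tilde F,V(Q'))\ne0$, and $Q_{j+1}=Q''$ if this index is $0$. If the index is undefined, abandon the stage.

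*Case 2: $K$ is defined.* Let $K'$ and $K''$ be the parts of $K$ that $P$ maps into $Q'$ and $Q''$. If
$$\min_{K'}\|F_n\|\le\max\{\tau_j,\ \min_K\|F_n\|\},$$
replace $K$ by $K'$ and put $Q_{j+1}=Q'$. Otherwise replace $K$ by $K''$ and put $Q_{j+1}=Q''$.

(iv) If $K$ is still undefined, put $K=\{z\in Z\cap\bar U:Pz\in Q_{\sigma n+1}\}$ and sample it. If $K$ is empty, abandon the stage. Otherwise let $z^n$ minimize $\|F_n\|$ on $K$.

An abandoned stage returns $z^n=0$. We execute the stages $n=1,2,3,\dots$ if $\mu\ge1$, and $n=1,2,4,8,\dots$ if $\mu=0$. The point $x(N)$ is $(z^n)^+$ for the last stage completed within $N$ evaluations, and is $0$ before the first one.

Each stage is a finite computation in exact real arithmetic with extraction of real roots. Indeed, the maps involved are piecewise polynomial and the sets are polyhedral. Hence the minima, the comparisons and a sufficiently small $\varepsilon$ for the index can be found by the method of TARSKI (1951). A degree is then obtained from a fine piecewise linear interpolant. We count only evaluations of $g$.

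### §5. Convergence of the stages

Throughout this section Condition (1-2) is assumed.

(5-1) **Lemma:** For all large $n$ the following hold.

(a) Step (i) selects one fixed pair $(U,q)$. It satisfies $\|F\|\ge1/q$ on $\partial U$ and $\deg(F,U,0)\ne0$.

(b) The stage is not abandoned, and the indices in Case 1 are those of $F_n$. If $K$ is first defined in (iv), it contains a zero of $F_n$.

(c) $z^n\in\bar U$ and $\|F_n(z^n)\|\le1/n$.

Proof. (a) The zeros of $F$ in the open set of (1-2) form a compact set. Cover it by finitely many open rational boxes whose closures lie in that open set. By excision, their union also satisfies (1-2). By Lemma (2-1), it satisfies (4-1) for large $q$.

So the list contains a true hypothesis. The finitely many preceding the first true one are eventually refuted. Letting $l\to\infty$ in (4-1) gives the stated properties of the selected pair.

(b) On $[0,q]^\alpha$, the interpolant defining $\tilde F$ differs from $g_n$ by at most $\Lambda\sup\|g_m-g\|$, whichever nodes have been evaluated. For large $n$, both $\tilde F$ and $F_n$ are thus within $1/(2q)$ of $F$ on $\bar U$. In particular
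$$\operatorname{ind}(F_n,V(Q_1))=\deg(F_n,U,0)\ne0 .$$

Suppose that an index is called for at step $j$. Then $\tilde F=F_n\ne0$ on $W_1\cup\dots\cup W_j$. The boundaries of $V(Q_j)$, $V(Q')$ and $V(Q'')$, and the cut between the last two, meet $Z$ only within

(5-2) $\qquad\partial U\cup W_1\cup\dots\cup W_j .$

No map on the segment from $\tilde F$ to $F_n$ vanishes on this set. By Lemma (3-2-c), the index of $\tilde F$ is defined and equals that of $F_n$. By Lemma (3-2-d) and induction, $\operatorname{ind}(F_n,V(Q_{j+1}))\ne0$. The last assertion of (b) follows from Lemma (3-2-b).

(c) Consider the minimum of $\|F_n\|$ on $K$. When $K$ is first defined, this is at most $\tau_j$, or it is $0$. In Case 2 the new minimum is at most the larger of $\tau_j$ and the old minimum; note that if $K''$ is chosen, it contains every minimizer. Finally, all $\tau_j\le1/n$. Q.E.D.

For this fixed $U$, put
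$$\Delta_n=\max_{\bar U}\|F_n-F\| .$$
Define the *exact run* by carrying out (iii) for all $j\ge1$, with $F$ in place of $F_n$ and $\tilde F$, and with all $\tau_j=0$. It serves only for the analysis.

The argument of (b) shows that its indices are defined. Its set $K$, once defined, always contains a zero of $F$. Its boxes are nested and shrink to a point $w^*$.

(5-3) **Lemma:** Let $g$ be Dini–Lipschitz. For each fixed $j$ and all large $n$, the first $j$ steps of (iii) in stage $n$ produce the same boxes and the same sets $K$ as the exact run. Consequently $Pz^n\to w^*$.

Proof. For large $n$, every false hypothesis (4-2) with $i\le j$ is refuted. Each true one gives $\Delta_n\le M_i2^{-ns_i}$, on letting $l'\to\infty$. Also $\Delta_n\le1/n$ by Lemma (2-1). Hence
$$\Delta_n\le\tau_j\le1/n\qquad\text{for all large }n.$$

We use induction on $j$, and suppose that the two runs agree before step $j$.

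Consider Case 1. If $W_j$ contains a zero of $F$, then $\min_{W_j}\|F_n\|\le\Delta_n\le\tau_j$, and both runs put $K=W_j$. If it does not, $\|F\|$ has a positive lower bound on the fixed compact set (5-2). For large $n$, neither run then defines $K$. The indices of $F$ and $F_n$ agree by Lemma (3-2-c), so both runs choose the same half.

Consider Case 2, where $K$ contains a zero of $F$. If $K'$ contains one, then $\min_{K'}\|F_n\|\le\Delta_n\le\tau_j$, and both runs choose $K'$. If it does not, $\min_{K'}\|F_n\|$ stays away from $0$, while $\tau_j$ and $\min_K\|F_n\|$ tend to $0$. Both runs then choose $K''$ for large $n$.

Finally, $Pz^n$ lies in every box of stage $n$. It therefore lies in each fixed box of the exact run for all large $n$. Q.E.D.

(5-4) **Lemma:** If $g\in\mathcal C^s$ with rational $s\le k+1$, then $\|F(z^n)\|=O(2^{-ns})$.

Proof. By Lemma (2-1), some pair $(s_i,M_i)$ with $s_i=s$ satisfies (4-2). Fix this $i$ and put $t_n=M_i2^{-ns}$. Then $\Delta_n\le t_n$, and $\tau_j\le t_n$ for all $j\ge i$.

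For large $n$, the first $i$ steps agree with the exact run. If $K$ is defined after step $i$, it contains a zero of $F$ at that moment, so $\min_K\|F_n\|\le t_n$. If $K$ is first defined later, the same inequality holds at the time of its definition. The remaining steps preserve it. Hence $\|F(z^n)\|\le t_n+\Delta_n\le2t_n$. Q.E.D.

### §6. The number of evaluations and the main theorem

(6-1) **Lemma:** Under Condition (1-2), stage $n$ uses $O(2^{n\mu})$ evaluations if $\mu\ge1$, and $O(n)$ evaluations if $\mu=0$.

Proof. We may take $n$ large, so that $U$ is fixed. Step (i) uses at most $n$ evaluations. Step (iv) uses $O(1)$, because $u(K)$ has diameter $O(2^{-n})$ there.

The box $Q_j$ has diameter $O(2^{-j/\sigma})$. Put $h=2^{n-j/\sigma}\ge1$. We claim that $u(W_j)$ can be covered by $O(h^\mu)$ sets of diameter $2^{-n}$.

In Version II, $u(W_j)$ lies in the image of the $(\alpha-1)$-dimensional box $Q'\cap Q''$ under a nonexpansive map. This gives the claim.

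In Version I, $W_j$ has diameter $O(2^{-j/\sigma})$. By the choice of $P$, it lies in at most $2^\beta$ affine subspaces of dimension $\kappa-1$. Since $u(\cdot)$ is nonexpansive, $O(h^{\kappa-1})$ sets suffice. Since $u(W_j)\subset R^\alpha$, $O(h^\alpha)$ sets suffice as well.

Each covering set meets a bounded number of $n$-cells. Summing over $j\le\sigma n$ completes the proof. Q.E.D.

(6-2) **Theorem:** Let $g$ be continuous, and assume Condition (1-2); in particular, Condition (1-1) suffices. Then Algorithm (4-3) has the following properties.

(a) The sequence $x(N)$ is bounded, $r(x(N))\to0$, and every cluster point solves the CP.

(b) Let $g$ be Dini–Lipschitz. In Version I, $x(N)$ converges to a solution. In Version II, its first $\alpha$ components converge to those of a solution.

(c) Let $g\in\mathcal C^s$ with rational $s\le k+1$. If $\mu\ge1$, then
$$r(x(N))=O(N^{-s/\mu}).$$
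If $\mu=0$, then $r(x(N))=O(2^{-cN})$ for some $c>0$. The constants depend on $f$.

Proof. Each stage uses a finite positive number of evaluations. Hence the last completed stage $n$ tends to infinity with $N$.

Lemma (5-1) gives $z^n\in\bar U$ and $\|F(z^n)\|\le1/n+\Delta_n$ for large $n$, which proves (a). Part (b) follows from (a) and Lemma (5-3).

For (c), observe that $N$ is less than the total cost through the next stage. By Lemma (6-1), $N=O(2^{n\mu})$ if $\mu\ge1$. If $\mu=0$, the stage numbers double, and $N=O(n)$. Now apply Lemma (5-4). Q.E.D.

The rationality of $s$ is used only to make the list in §4 countable. Any countable set of further exponents in $(0,k+1]$ may be added to that list.

### §7. Problems that are merely solvable

In Corollary (4-6) of his paper, KOJIMA proved existence with the second inequality of (1-1-b) weakened to $\le$. His convergence theorems do not cover that case. For Dini–Lipschitz $g$, the following variant covers it, together with every other sufficient condition for existence.

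**Version III:** Take $P=E$ and $\mu=\alpha$. Use only the pairs $(U,q)$ with $U=(-q,q)^\beta$, and replace (4-1) by the hypothesis
$$\min_{\bar U}\|F_l\|\le1/l\qquad\text{for all }l\ge q.$$
In (ii), put $K=\bar U$ and sample it. Only Case 2 then occurs.

(7-1) **Theorem:** Let $g$ be Dini–Lipschitz. The sequence $x(N)$ of Version III converges to a solution if and only if the CP has a solution. If it has one, and $g\in\mathcal C^s$ with rational $s\le k+1$, then $r(x(N))=O(N^{-s/\alpha})$.

Proof. Only the "if" part and the rate need proof. Let $F(z^*)=0$. By Lemma (2-1), $\|F_l(z^*)\|=o(1/l)$, so the new hypothesis is true for large $q$. Step (i) therefore settles on a true hypothesis, whose cube contains a zero of $F$ by compactness.

The exact run now starts with a set $K$ containing a zero. The arguments for Case 2 in §5 apply unchanged. They show that $z^n$ converges, that $\|F_n(z^n)\|\le\max\{\Delta_n,1/n\}$, and that Lemma (5-4) holds. Stage $n$ uses $O(2^{n\alpha})$ evaluations, and we conclude as in Theorem (6-2). Q.E.D.

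## Chap. 3. Lower bounds

In this chapter a *method* is any deterministic rule which knows $A,b,C$ and evaluates $g$ at successive points. Each point may depend on the earlier values. After $N$ evaluations it proposes $x(N)\in R^\beta_+$. Its other computations are unrestricted.

### §8. Fields with a hidden zero

Let $\nu\ge2$ and let $n$ be odd. Divide a cube in $R^\nu$ into $n^\nu$ equal closed *cells*. The *entrance cell* is the one at the centre of the facet on which $y_1$ is least. A *route* is a sequence of distinct cells, beginning with the entrance cell, in which consecutive cells share a facet.

(8-1) **Lemma:** Fix $\nu\ge2$ and $p\ge0$. There are $\theta\in(0,1)$ and a cube $D$ of side $8\theta$, contained in $\{\|y\|<1/2\}$, with the following property. For every odd $n$ and every route in $D$, whose last cell has centre $y^*$, there is a $C^\infty$ map $G:R^\nu\to R^\nu$ such that:

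(a) $\|G\|\le2$, and $G(y)=y/\|y\|$ for $\|y\|\ge1/2$.

(b) $\|G\|=1$ outside the interior of the last cell. The only zero of $G$ is $y^*$, and $G(y)=n(y-y^*)/\theta$ for $\|y-y^*\|\le\theta/n$.

(c) The derivatives of $G$ of order $i\le p+1$ are $O(n^i)$, uniformly in the route.

(d) Outside $D$, $G$ does not depend on the route. On a cell, it depends only on the facets, if any, through which the route enters and leaves that cell.

Proof. Let $\Sigma$ be the unit sphere of $R^\nu$, and fix $\xi\in\Sigma$. We use HOPF's theorem that two maps $\Sigma\to\Sigma$ of equal degree are homotopic. We also use that a continuous map into $\Sigma$, smooth near a closed set, can be made smooth without change near that set. For both facts see M. W. HIRSCH (1976).

*Patterns on a unit cube.* For each of the $2\nu$ coordinate directions, choose a smooth map $\Psi:R^{\nu-1}\to\Sigma$ equal to $\xi$ outside the ball of radius $1/4$. Regard it as a field near a facet crossed in that direction. It is centred at the centre of the facet and is constant in the normal direction. Choose it to have degree $1$ when the facet is oriented as boundary of the cube being entered. It then has degree $-1$ for the cube being left.

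Near the boundary of a unit cube, prescribe the appropriate $\Psi$ at the facets of entry and exit, and $\xi$ elsewhere. Extend this field to the cube as follows.

- If the cube is not visited, take the constant $\xi$.
- If it is entered and left, the boundary degree is $0$. Take a smooth extension with values in $\Sigma$.
- If it is only entered, the boundary degree is $1$. With the centre as origin, extend to a smooth $\Sigma$-valued field on the punctured cube, equal to $y/\|y\|$ for $\|y\|\le1/4$. Multiply it by $\varphi(8\|y\|)$. Here $\varphi$ is smooth, $\varphi(t)=t$ for $t\le1$, $\varphi(t)=1$ for $t\ge2$, and $0<\varphi(t)\le2$ for $t>0$.

There are finitely many patterns, and we fix them once for all.

*Assembly.* First take $D=[0,1]\times[-\frac12,\frac12]^{\nu-1}$, and write $y=(t,w)$. Place on each cell the appropriate pattern, scaled by $1/n$. The entrance cell is regarded as entered from $t<0$, and $\Psi$ now denotes the map for that direction. Neighbouring patterns agree near their common boundary.

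On $[-1,0]\times[-\frac12,\frac12]^{\nu-1}$ put
$$G(t,w)=\Psi(w/\delta(t)),\qquad \delta(t)=\tfrac1n+(1-\tfrac1n)\delta_0(t).$$
Here $\delta_0$ is a fixed smooth function with values in $[0,1]$, equal to $1$ near $-1$ and to $0$ near $0$. This field joins smoothly to the cells. Its derivatives of order $i$ are $O(n^i)$, because $\delta\ge1/n$ and $\|w/\delta\|\le1/4$ wherever they do not vanish.

Near the boundary of $[-1,1]\times[-\frac12,\frac12]^{\nu-1}$, the field is now $\Psi(w)$ at the facet $t=-1$ and $\xi$ elsewhere. These data have degree $1$, and they depend on neither $n$ nor the route. They therefore have a fixed smooth $\Sigma$-valued extension to the exterior, equal to $y/\|y\|$ for $\|y\|\ge R_0$, where $R_0$ exceeds the diameter of the box.

Finally, shrink the domain by the factor $8\theta=1/(2R_0)$. Q.E.D.

Suppose that points of $R^\nu$ are named one after another. For each named point in $D$ we *mark* one cell containing it. Two cells are adjacent if they share a facet.

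(8-2) **Lemma:** If fewer than $n^{\nu-1}/(2\nu)$ points are named, a value can be announced at each point, as it is named, so that the following holds at the end. The unmarked cells have a connected component $S$ containing more than half of all cells. Each cell of $S$ is the last cell of a route whose field $G$ takes all the announced values.

Proof. Join each ordered pair of cells by adjusting the coordinates in the order $1,\dots,\nu$. A given cell lies on at most $\nu n^{\nu+1}$ of these paths. Hence, at every moment, more than $n^{2\nu}/2$ ordered pairs are joined through unmarked cells. The sizes of the components have sum at most $n^\nu$ and sum of squares greater than $n^{2\nu}/2$. So one component $S$ has more than $n^\nu/2$ cells. When a further cell is marked, the new large component $S'$ meets $S$, and so $S'\subset S$.

We maintain a route whose last cell lies in $S$ and whose other cells do not. Initially it consists of the entrance cell. When $S$ is replaced by $S'$, extend the route, if necessary, by a shortest path within $S$ to $S'$. Then announce the value of its field at the named point.

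Later extensions use only cells of the current large component. By Lemma (8-1-d), they do not change the field on a marked cell or outside $D$. At the end, extend the route within $S$ to any desired cell. Q.E.D.

### §9. Optimality of the exponents

(9-1) **Theorem:** Let $s>0$, and let $\eta_N>0$ tend to $0$.

(a) Suppose that $\nu=\min\{\alpha,\kappa\}\ge2$. There are $A,b,C$ with the following property. For every method there is a $g\in\mathcal C^s$ such that $f$ satisfies Condition (1-1) and
$$r(x(N))\ge\eta_NN^{-s/(\nu-1)}\quad\text{for infinitely many }N.$$

(b) Suppose that $2\le\alpha<\kappa$ and $\beta\ge\alpha+2$. There are $A,b,C$ with the following property. For every method there is a $g\in\mathcal C^s$ such that $f$ satisfies Condition (1-1) and either $x(N)$ does not converge or
$$r(x(N))\ge\eta_NN^{-s/\alpha}\quad\text{for infinitely many }N.$$

Proof. In both parts put $\nu=\min\{\alpha,\kappa\}$ and $u=(x_1,\dots,x_\nu)$. Let $C$ consist of the first $\kappa$ columns of $E$. We shall construct $a:R^\nu\to R^\nu$ and, in part (b), $\psi:R^\nu\to R$.

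In (a), take $g=(a,0)$. Choose $A,b$ so that $f_i=a_i(u)$ for $i\le\nu$ and $f_i=x_i$ for $i>\nu$. In (b), take $g=(a,\psi,0)$ and the same components, except that
$$f_{\alpha+1}=x_{\alpha+1}+x_{\alpha+2}-1+\psi(u),\qquad f_{\alpha+2}=x_{\alpha+1}+x_{\alpha+2}-1 .$$

*The induction.* We construct smooth maps $a_\ell,\psi_\ell$, increasing integers $N_\ell$, and nested open balls $\Omega_\ell$ with centres $u_\ell$ and radii $\rho_\ell\le1$. With $\lambda_\ell=2^{-\ell}\rho_\ell^s$, they will satisfy the following.

(i) The only zero of $a_\ell$ is $u_\ell$. On $\Omega_\ell$ we have $a_\ell(u)=\lambda_\ell(u-u_\ell)/\rho_\ell$ and $\psi_\ell=0$.

(ii) When the method is run on $(a_\ell,\psi_\ell)$, the $u$-parts of its first $N_\ell$ evaluation points and of $x(N_1),\dots,x(N_\ell)$ lie outside $\Omega_\ell$.

(iii) $(a_{\ell+1},\psi_{\ell+1})=(a_\ell,\psi_\ell)$ outside $\Omega_\ell$.

Start with $a_0(u)=u-3e$, $\psi_0=0$, $u_0=3e$, $\rho_0=1$ and $N_0=0$.

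Fix a smooth function $\chi$ with values in $[0,1]$, equal to $1$ for $\|y\|\le1/2$ and to $0$ for $\|y\|\ge3/4$. Given step $\ell$, put $y=(u-u_\ell)/\rho_\ell$ and
$$\gamma_\ell=\inf\{\|a_\ell(u)\|:\|y\|\ge1/2\}.$$
This is positive, by (i) and because $a_\ell=a_0$ outside $\Omega_0$. For an odd $n$ to be chosen, put $\rho_{\ell+1}=\theta\rho_\ell/n$ and

(9-2) $\qquad a_{\ell+1}(u)=(1-\chi(y))\,a_\ell(u)+\lambda_{\ell+1}\chi(y)\,G(y),$

where $G$ is a field of Lemma (8-1).

Run the method from evaluation $N_\ell+1$ to evaluation $N_{\ell+1}$, supplying the values of $G$ by Lemma (8-2). Then name also the point corresponding to $x(N_{\ell+1})$. End the route in a cell of $S$, and put $u_{\ell+1}=u_\ell+\rho_\ell y^*$.

Where $\|y\|\ge1/2$ and $\chi(y)>0$, both $a_\ell(u)$ and $G(y)$ are positive multiples of $y$. No named point is interior to the last cell. By Lemma (8-1), properties (i)–(iii) thus persist for $a_{\ell+1}$, and every named point satisfies

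(9-3) $\qquad\|a_{\ell+1}(u)\|\ge(1-\chi(y))\gamma_\ell+\chi(y)\lambda_{\ell+1}.$

*The parameters in (a).* Keep $\psi_\ell=0$, and put $N_{\ell+1}=\lfloor n^{\nu-1}/(4\nu)\rfloor$. As $n\to\infty$, the product $\lambda_{\ell+1}N_{\ell+1}^{s/(\nu-1)}$ has a positive limit. We can therefore take $n$ so large that
$$N_\ell<N_{\ell+1}<\frac{n^{\nu-1}}{2\nu}-1,\qquad \gamma_\ell\ge\lambda_{\ell+1}\ge\eta_{N_{\ell+1}}N_{\ell+1}^{-s/(\nu-1)} .$$

*The parameters in (b).* Here $\nu=\alpha$. For an odd $n_0$ put
$$N_{\ell+1}=\lfloor n_0^\alpha/4\rfloor,\qquad \varepsilon_\ell=2^{-\ell}(\rho_\ell/n_0)^s .$$
In the same way, take $n_0$ so large that
$$N_\ell<N_{\ell+1}<\frac{n_0^\alpha}{2}-1,\qquad \gamma_\ell\ge\varepsilon_\ell\ge4\eta_{N_{\ell+1}}N_{\ell+1}^{-s/\alpha}.$$
Then take an odd multiple $n\ge3n_0$ of $n_0$ with $N_{\ell+1}+1<n^{\alpha-1}/(2\alpha)$.

During the run, announce $\psi_\ell(u)+(-1)^\ell\varepsilon_\ell\chi(y)$ as the value of $\psi$. Group the cells into $n_0^\alpha$ equal cubical blocks. Fewer than half of the blocks contain a marked cell. Hence $S$ meets a block with no marked cell, and, being a component, contains it. End the route at the central cell of this block, and put
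$$\psi_{\ell+1}(u)=\psi_\ell(u)+(-1)^\ell\varepsilon_\ell\{\chi(y)-\chi(n_0(y-y^*)/\theta)\}.$$
The last cutoff is supported in the interior of the block, which contains no named point. It equals $1$ on $\Omega_{\ell+1}$. Thus the announced values are correct, and (i)–(iii) persist.

*Passage to the limit.* Consider a function whose derivatives of each order $i\le p+1$ are $O(2^{-\ell}\delta^{s-i})$, where $\delta\le1$. Its derivatives up to order $p$ are $O(2^{-\ell})$. So is the Hölder constant of those of order $p$, because
$$\min\{\delta^{s-p},\ \delta^{s-p-1}t\}\le t^{s-p}\qquad(t\ge0).$$
Now
$$a_{\ell+1}-a_\ell=-\lambda_\ell\chi(y)y+\lambda_{\ell+1}\chi(y)G(y).$$
The two terms are of this kind, with $\delta=\rho_\ell$ and $\delta=\rho_{\ell+1}$, by Lemma (8-1-c). So is $\psi_{\ell+1}-\psi_\ell$, with $\delta=\rho_\ell/n_0$. The implied constants do not depend on $\ell$. Hence the limits $a$ and $\psi$ exist and are of class $\mathcal C^s$.

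By (ii) and (iii), the run on the limit is the run we have constructed. The values of $a$ and $\psi$ at $x(N_{\ell+1})$ are those of $a_{\ell+1}$ and $\psi_{\ell+1}$.

The maps $a(u)-u$ and $\psi$ are bounded. So $\langle x,f(x)\rangle\ge\|x\|^2-O(\|x\|)$ on $R^\beta_+$. Condition (1-1) therefore holds with $d=e$, with $x=0$, and with $B$ the nonnegative part of a large sphere.

Moreover $a(u)\le u$ everywhere. This is clear outside $\Omega_0$. On $\Omega_0$ we have $u\ge2e$, while $\|a\|\le2$ by (9-2) and induction. Consequently
$$r(x)\ge\|a(u)\| .$$

*Conclusion of (a).* By (9-3), $r(x(N_{\ell+1}))\ge\lambda_{\ell+1}$ for every $\ell$. This is the assertion.

*Conclusion of (b).* If $r(x(N_{\ell+1}))\ge\varepsilon_\ell/4$ for infinitely many $\ell$, we are done. Otherwise let $\ell$ be large and put $x=x(N_{\ell+1})$, so that $r(x)<\varepsilon_\ell/4\le1/4$.

By (9-3) and $\varepsilon_\ell\le\gamma_\ell$, we have $\chi(y)>1/2$. Hence $u\in\Omega_\ell$, and
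$$(-1)^\ell\{f_{\alpha+1}(x)-f_{\alpha+2}(x)\}=(-1)^\ell\psi(u)>\varepsilon_\ell/2 .$$
Every component of $f(x)$ exceeds $-\varepsilon_\ell/4$.

If $\ell$ is even, it follows that $f_{\alpha+1}(x)>\varepsilon_\ell/4$. The bound on $r(x)$ then forces $x_{\alpha+1}<1/4$.

If $\ell$ is odd, then $f_{\alpha+2}(x)>\varepsilon_\ell/4$, which forces $x_{\alpha+2}<\varepsilon_\ell/4$. Hence
$$x_{\alpha+1}=1+f_{\alpha+2}(x)-x_{\alpha+2}>1 .$$
Thus $x(N)$ does not converge. Q.E.D.

## Chap. 4. Concluding discussion

### §10. On the sharpness of the rates

Assume Condition (1-2), and let $g\in\mathcal C^s$ with rational $s\le k+1$. Theorems (6-2) and (9-1) determine the least $\mu$ for which a deterministic method can guarantee $r(x(N))=O(N^{-s/\mu})$ for all such data.

| Dimensions | First $\alpha$ components converge | Whole sequence converges |
|---|---|---|
| $2\le\kappa\le\alpha$ | $\kappa-1$ | $\kappa-1$ |
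| $2\le\alpha<\kappa$, $\ \beta\ge\alpha+2$ | $\alpha-1$ | $\alpha$ |

The middle column cannot be improved by dropping convergence altogether. For whole-sequence convergence we have not proved a matching lower bound when $\kappa=1$, when $\alpha=1$, or when $\kappa=\beta=\alpha+1$.

The parameter $\kappa$ matters in KOJIMA's own applications. In the equilibrium problems of his §14, the nonlinearity occupies only the $\alpha$ equations belonging to the strategies, so $\kappa=\alpha$. Suppose that such a problem satisfies (1-2) and the smoothness assumption above. Then Version I makes both strategies and multipliers converge, with $\mu=\alpha-1$, however many linear constraints there are.

### §11. On the limits of the method

The rates concern the residual, not the distance to the limit. They are asymptotic, with constants depending on $f$. The lower bounds are proved for deterministic methods only.

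Algorithm (4-3) is not a pivoting method, and the solution it finds need not lie inside KOJIMA's set $B$. Its work between evaluations is finite but large, and no practical efficiency is claimed. We do not know whether a complementary pivoting method can attain the same convergence and the same exponents.
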